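# One Controller Cannot Attain the Whole Window Frontier: Tight Cross-Window Costs for Exact-L1 Routing with Strict Fallback

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing log can be audited against any repayment window $W$, but the controller that produced it runs only once. In the normalized exact-L1 game with strict fallback and known horizon $T$, the minimax cost is known to be $0$ at $W=1$ and $\Theta(\sqrt{WT})$ at each $W\ge2$. These rates use a separately tuned controller for each window. We determine, up to universal constants, what one controller can achieve at all windows together.

If its cost at $W=1$ is at most $B\ge1$, then its cost at every $2\le W\le T$ is at least of order

$$\min\Big\{T,\ \frac TB+\sqrt{WT\ln(\mathrm e+WT/B^2)}\Big\}.$$

A deterministic controller with zero terminal violation has cost $O(B)$ at $W=1$ and matches this order at every window, up to an additive $O(B)$. The term $T/B$ is caused by endogeneity. It is forced by one deterministic network whose only coupling across rounds is inventory depletion, and it disappears for randomized controllers when the menus and their values are exogenous. The smallest worst-window ratio to the $\sqrt{WT}$ frontier is $\Theta(\sqrt{\log T})$, whereas a virtual queue with any constant stepsize has ratio $\Omega(T^{1/6})$.

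## 1 Introduction

A route consumes inventory and can thereby disable later routes. Anonymous (2027), which we call the source paper, evaluates a routing controller against alternative actions on the states it visited. The comparator must balance its safety pressure within windows of length $W$. When current values are revealed before each action, which is the exact-L1 game, the minimax cost is $0$ at $W=1$ and $\Theta(\sqrt{WT})$ for $2\le W\le T$.

The same record supports every $W$, and the source paper's experiments audit one trajectory at six windows. Its optimal controllers, however, depend on $W$. The endpoint uses a greedy safe rule, and the other windows use the virtual-queue controller CVQ with stepsize of order $(WT)^{-1/2}$. This leaves a question: *what can be guaranteed when the window is selected after the controller has run?*

We parametrize the answer by the cost $B$ tolerated at $W=1$. CVQ with stepsize $1/B$ has cost $O(B)$ there and $O(B+WT/B)$ at window $W$. Table 1 shows how far this can be improved.

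**Table 1.** Cost at all windows $2\le W\le T$, given cost $O(B)$ at $W=1$ and $1\le B\le\sqrt T$. All entries concern the normalized exact-L1 game and are capped at order $T$.

| Result | Cost at window $W$ |
|---|---|
| CVQ (source paper) | $O(WT/B)$ |
| Optimal, all instances | $\Theta\big(T/B+\sqrt{WT\ln(\mathrm e+WT/B^2)}\big)$ |
| Optimal, exogenous instances, randomization allowed | $\Theta\big(\sqrt{WT\ln(\mathrm e+WT/B^2)}\big)$ |

For a single window, endogenous feasibility does not change the minimax order, since the source paper's lower bound uses a fixed feasible set. For two windows it changes the order polynomially. A bounded cost at $W=1$ forces cost $\Omega(T)$ at $W=2$ in general, but is compatible with $O(\sqrt{T\log T})$ on exogenous instances.

**Contributions.** **(i)** We construct an inventory network that forces the term $T/B$, even if the controller knows the entire instance. **(ii)** We prove the logarithmic lower bound, which shows that no controller is within a constant factor of $\sqrt{WT}$ at all windows. **(iii)** We match both bounds with one controller. With $B$ of order $\sqrt T$, it replaces the source paper's simultaneous guarantee of $O(W\sqrt T)$ regret and $O(\sqrt T)$ violation by $O(\sqrt{WT\log(2W)})$ regret and zero terminal violation.

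## 2 Related Work

Three lines of work are closest: (1) window benchmarks, (2) unequal regret guarantees, and (3) online discrepancy.

**(1) Window benchmarks.** Neely (2010) compares virtual-queue control with finite-lookahead policies on arbitrary sample paths. Liang & Modiano (2018) and Liakopoulos et al. (2019) give regret–violation tradeoffs under window restrictions. Braverman et al. (2025) prove a window lower bound using random-walk rewards, and the source paper proves one for its exact-information game. Our exogenous lower bound also uses such a walk, conditioned on a rare event. Braverman et al. (2026) obtain regret $O(D\sqrt{\log F})$ in fractional allocation against $F$ experts whose cumulative spending stays within a given distance $D$ of a schedule. Our buffer condition is a version of their subpacing condition and of the burst constraints of Cruz (1991). The lower bounds in these works concern one comparator class at a time.

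**(2) Unequal regret guarantees.** In prediction with experts, nearly zero regret to a designated expert is available at a logarithmic price against the others (Even-Dar et al., 2008; Kapralov & Panigrahy, 2011; Sani et al., 2014). Koolen (2013) studies the corresponding Pareto frontier. We borrow from this literature both the small initial weight that grows multiplicatively and the fair-game principle behind the lower bound. Chaining two-way combiners with switching costs follows Daniely & Mansour (2019), and scale-dependent rates appear in Bubeck et al. (2019). Here the combiner must also pay for outstanding pressure and for indivisible routes. We cover these charges using the nesting of the benchmarks.

**(3) Online discrepancy.** Online vector balancing has error of order $\sqrt T$ against an adaptive adversary (Spencer, 1977). Against an oblivious adversary, prefix sums can be kept $O(1)$-subgaussian (Kulkarni et al., 2024; Halpern et al., 2025). Our endogenous–exogenous separation parallels this gap. The theorem of Kulkarni et al. is the only nonelementary result we import, and we use it only for the exogenous upper bound.

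## 3 Cost Profiles and the Cross-Window Frontier

### 3.1 The Exact-L1 Game

We use Definition 3 of the source paper. Each edge of a directed network has an inventory, and parallel edges are allowed. A request arrives in each round with a finite catalog of routes. A route is feasible when every edge on it has enough inventory to cover that edge's consumption. Executing the route subtracts this consumption, and inventories may be replenished.

The *menu* $\mathcal X_t$ consists of the feasible routes and a fallback action $0$. The learner knows $T$. Before choosing $x_t\in\mathcal X_t$, it sees the reward $r_t(x)$ and pressure $g_t(x)\in\mathbb R^K$ of every menu action. We suppress their dependence on the realized state. They satisfy

$$0\le r_t(x)\le1,\qquad \|g_t(x)\|\le1,\qquad g_t(0)\preceq-\sigma\mathbf 1 .$$

Norms are Euclidean. The normalized game has $\sigma=1/2$, which forces $K\le4$.

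A comparator chooses $y_t\in\mathcal X_t$ from the learner's realized menus. Define

$$\mathrm{Reg}_\tau(y)=\sum_{t\le\tau}\big(r_t(y_t)-r_t(x_t)\big),\qquad \mathrm{Viol}_\tau=\Big\|\Big[\sum_{t\le\tau}g_t(x_t)\Big]_+\Big\|.$$

Split the horizon into consecutive windows of length $W$, the last possibly shorter. Let $y^{(W)}$ maximize reward among comparators whose pressure sums to a nonpositive vector on every window. Write $x^\star=y^{(1)}$ for the greedy pointwise-safe sequence.

**Definition 1** (Cost profile). *For a possibly randomized learner $A$, let*

$$\mathrm{Cost}_W(A)=\sup_{\text{instances}}\mathbb E\Big[[\mathrm{Reg}_T(y^{(W)})]_++\tfrac12\mathrm{Viol}_T\Big].$$

*An instance is exogenous if its menus and their values do not depend on the executed actions. Restricting the supremum to these instances defines $\mathrm{Cost}^{\rm ex}_W(A)$.*

The source paper determines $\inf_A\mathrm{Cost}_W(A)$ for each $W$. We study the whole profile of one learner. Since $x^\star$ is safe on every window, $\mathrm{Cost}_1\le\mathrm{Cost}_W$, and likewise for $\mathrm{Cost}^{\rm ex}$.

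### 3.2 The Frontier

For $B\ge1$, put

$$\Phi_B(W)=\sqrt{WT\ln(\mathrm e+WT/B^2)},$$

$$F_B(W)=\min\{T,\ T/B+\Phi_B(W)\},\qquad F_B^{\rm ex}(W)=\min\{T,\ \Phi_B(W)\}.$$

**Theorem 1** (Cross-window frontier). *There are universal $c,C>0$ such that the following hold in the normalized game for all $T\ge2$ and $B\ge1$.*

*(a) Every learner with $\mathrm{Cost}_1\le B$ has $\mathrm{Cost}_W\ge cF_B(W)$ for all $2\le W\le T$.*

*(b) There is a deterministic learner $A_B$ with $\mathrm{Viol}_T=0$ on every instance such that*

$$\mathrm{Cost}_1(A_B)\le CB,\qquad \mathrm{Cost}_W(A_B)\le C\big(B+F_B(W)\big)\quad\text{for all }2\le W\le T.$$

*(c) The cost bounds in (a) and (b) also hold with $\mathrm{Cost}^{\rm ex}$ and $F_B^{\rm ex}$ in place of $\mathrm{Cost}$ and $F_B$. The upper bound is then attained by a randomized learner with $O(1)$ expected violation.*

This theorem describes all achievable profiles up to a constant factor.

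**Corollary 1** (Complete family and price of an unknown window). *In the normalized game:*

*(a) For every learner $A$, either the greedy safe rule or some $A_B$ has cost at most a universal multiple of $\mathrm{Cost}_W(A)$ at every $1\le W\le T$.*

*(b) One learner has $\mathrm{Cost}_W=O(\min\{T,\sqrt{WT\log W}\})$ for all $W\ge2$. Every learner with $\mathrm{Cost}_2=O(\sqrt T)$ has cost at least this order for all $W\ge2$.*

*(c) The optimal ratio to the single-window frontier is*

$$\inf_A\ \max_{2\le W\le T}\frac{\mathrm{Cost}_W(A)}{\sqrt{WT}}=\Theta(\sqrt{\log T}).$$

### 3.3 Two Obstructions

Both lower bounds use scalar pressure and additive route values. The learner can raise or lower its cumulative pressure by one unit, gaining or losing reward at a quoted price.

**Theorem 2** (Endogenous feasibility). *For every $T\ge2$ and $B\ge0$, there is one deterministic instance with the following property. Any learner whose expected cost on it at $W=1$ is at most $B$ has expected cost on it at least*

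$$\frac{T}{192(1+32B)}$$

*at every $2\le W\le T$. Rewards, pressures and catalogs are fixed in advance. Actions affect later rounds only by exhausting unit inventories.*

The price oscillates slightly, so a two-round comparator gains steadily. Each learner trade moves the available price by more than the oscillation, so the learner's round trips lose reward. The learner can end the oscillation only by moving its position to a boundary, which is expensive at $W=1$. Appendix B realizes these dynamics through inventory conflicts.

**Theorem 3** (Exogenous lower bound). *For every learner, every $2\le W\le T$ and every integer $h\ge2$,*

$$\mathrm{Cost}^{\rm ex}_W\ \ge\ \frac{T}{48h}-\mathrm{Cost}^{\rm ex}_1\cdot\exp\Big(\frac{5T}{2Wh^2}\Big).$$

Here the price is a martingale. A learner with little expected downside then has little expected upside. We condition on the rare event that the price keeps moving throughout the horizon, where the comparator gains in every full window (Appendix C).

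Retuning CVQ does not reach these bounds. CVQ starts from $\lambda_1=0$, maximizes $r_t-\lambda_t^\top g_t$, and updates $\lambda_{t+1}=[\lambda_t+\eta g_t(x_t)]_+$.

**Proposition 1** (One stepsize is insufficient). *For all sufficiently large $T$ and every constant stepsize $\eta>0$, possibly depending on $T$, CVQ satisfies $\max_{2\le W\le T}\mathrm{Cost}_W/\sqrt{WT}\ge cT^{1/6}$ for a universal $c>0$.*

The proof is in Appendix D.

## 4 Layered Queues: From the Lower Bounds to a Controller

This section allows any margin $\sigma\in(0,1]$ and any $K$. Put $\gamma=1/\sigma$ and $\Lambda=\{u\succeq0:\|u\|\le\gamma\}$, and let $\Pi_\Lambda$ denote Euclidean projection. A *mixed action* is a distribution on the menu, with values defined by linearity.

### 4.1 Nested Benchmarks and Their Weights

Different window partitions need not give nested comparator classes, so we first enlarge the classes.

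**Definition 2** (Buffer). *A mixed sequence $y$ has buffer $\rho$ on an interval $I=(s,s']$ if there are vectors $P_s,\dots,P_{s'}$ of norm at most $\rho$ such that $g_t(y_t)\preceq P_t-P_{t-1}$ for all $t\in I$. Let $\mathrm{OPT}(I,\rho)$ be the largest reward of such a sequence on $I$.*

A comparator that is safe on any partition into intervals of length at most $W$ has buffer $W$ (Lemma 1).

Fix an integer $B\ge1$ and a rounding charge $\kappa\ge0$. For $k\ge1$, define

$$n_k=2^kB,\qquad \epsilon_k=\frac{kn_k}{T},\qquad \rho_k=\epsilon_kn_k,\qquad d_k=6\gamma\rho_k .$$

Let $k_0$ be the least $k\ge1$ with $\rho_k\ge1$ and $\epsilon_k\ge\kappa$. Level $k$ is *active* if $k\ge k_0$ and $\epsilon_k\le1/6$. Its blocks are the consecutive intervals of length $n_k$, and its benchmark on a block is $O_k(I)=\mathrm{OPT}(I,\rho_k)$.

Each active level simulates a projected virtual queue on the realized menus, starting from $\lambda^k_1=0$:

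$$x_t^k\in\arg\max_{x\in\mathcal X_t}\{r_t(x)-\langle\lambda_t^k,g_t(x)\rangle\},\qquad \lambda_{t+1}^k=\Pi_\Lambda\Big(\lambda_t^k+\frac{\gamma}{n_k}g_t(x_t^k)\Big).\tag{1}$$

Level $k$ also has a weight $\beta_k$, initially $4^{-k}$ and constant within its blocks. Starting from $z_t^{k_0-1}=x_t^\star$ and $\alpha_t^{k_0-1}=0$, set

$$z_t^k=(1-\beta_k)z_t^{k-1}+\beta_kx_t^k,\qquad \alpha_t^k=(1-\beta_k)\alpha_t^{k-1}+\beta_k .\tag{2}$$

Let $z_t$ and $\alpha_t$ be the values at the highest active level, or the starting values if no level is active. Then $z_t$ puts mass at least $1-\alpha_t$ on $x_t^\star$.

Weights are updated using a *certified reward* $H_k$, which is additive over blocks. Its base value is $H_{k_0-1}(I)=\sum_{t\in I}r_t(x_t^\star)$. When a level-$k$ block $I$ with weight $\beta$ ends, compute

$$\Delta=O_k(I)-H_{k-1}(I),\qquad a=\frac{\Delta-2d_k}{4\gamma n_k},\qquad \beta'=\min\{1,\beta(1+a)\},\tag{3}$$

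$$H_k(I)=H_{k-1}(I)+\beta(\Delta-d_k)-\gamma n_k|\beta'-\beta| .\tag{4}$$

The next block uses weight $\beta'$. The last term in (4) pays for changing the weight of a queue that still holds pressure. Nesting gives $\Delta\ge0$, which allows the block's own gain to pay for each increase in weight.

### 4.2 One Certificate for All Windows

**Theorem 4** (Mixed-action certificate). *For every realized menu sequence, every $\tau\le T$ and every $u\in\Lambda$,*

$$\sum_{t\le\tau}\Big(r_t(y_t)-r_t(z_t)+\langle u,g_t(z_t)\rangle+2\gamma\kappa\alpha_t\Big)\le\gamma\Big(\frac72B+R\Big).\tag{5}$$

*Here one may take $R=0$ for $y=x^\star$, and $R=180B+360(\kappa T+\Phi_B(W))$ for any $y$ with buffer $W\ge1$.*

The proof is in Appendix E. The term $2\gamma\kappa\alpha_t$ reserves reward for converting mixtures into single routes. It is charged only on the weight assigned to the queues, so it adds no $\kappa T$ term at $W=1$.

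### 4.3 The Executable Controller

Take $\kappa=1/B$. Write $w_t(x)=g_t(x)-g_t(z_t)$ and set $\mu_1=0$. Round the mixture by

$$\begin{aligned}x_t&\in\arg\max_{x\in\mathcal X_t}\Big\{r_t(x)-\langle\mu_t,w_t(x)\rangle-\frac{\gamma}{2B}\|w_t(x)\|^2\Big\},\\ \mu_{t+1}&=\Pi_\Lambda\Big(\mu_t+\frac\gamma Bw_t(x_t)\Big).\end{aligned}\tag{6}$$

**Algorithm 1** (Layered queues). For $t=1,\dots,T$:

1. If $\mathrm{Viol}_{t-1}+1>\sigma(T-t)$, use fallback in this and all remaining rounds.
2. Otherwise, observe the menu and form $z_t$ by (1)–(2).
3. Execute the action in (6) and update all queues.
4. Apply (3)–(4) at every active level whose block ends at $t$, lowest level first.

**Theorem 5** (Simultaneous pathwise guarantee). *On every instance, Algorithm 1 has $\mathrm{Viol}_T=0$ and $\mathrm{Reg}_T(x^\star)\le6B/\sigma$. For every $W\ge1$ and every comparator $y$ with buffer $W$,*

$$\mathrm{Reg}_T(y)\le\frac{360}{\sigma}\Big(B+\frac TB+\Phi_B(W)\Big).$$

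The proof is in Appendix F. Because the guarantee is pathwise, an auditor may choose both $W$ and the window boundaries after reading the log. The algorithm uses $O(\log T)$ passes over the menu per round and solves one convex program per completed block.

## 5 Discussion and Conclusion

The single-window minimax rates cannot all be promised by one deployment. For $1\le B\le\sqrt T$ and bounded $W$, the source paper's $WT/B$ tradeoff is optimal, and its optimality depends on endogeneity. For growing $W$, the factor $W$ can be removed from that term, leaving $T/B$ plus the unavoidable $\Phi_B(W)$.

Our results assume exact current values, a known horizon and a strict fallback. Violation is measured at time $T$ and may be positive earlier. We do not claim optimal dependence on $\sigma$, or an efficient implementation of the exogenous rounding. As in the source paper, comparators act on the learner's realized states. The comparator in Theorem 2 need not be executable on its own trajectory, so that theorem makes no claim about policy regret.

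# Appendix

Appendices A–D prove the lower bounds. Appendices E–F analyze the controller, Appendix G treats exogenous rounding, and Appendix H completes Theorem 1 and Corollary 1.

## A A Common Pricing Inequality

A *trade* $v\in\{-1,0,1\}$ at price $p\in[0,1/4]$ is a route with reward $1/2+pv$ and scalar pressure $v$. Fallback has reward $0$ and pressure $-1$. These values have the additive form $r_t(x)=\theta_t^\top x$ and $g_t(x)=M_tx-1$, where $x$ is the route's incidence vector. It suffices to give each route a private edge with reward coefficient $1/2+pv$ and pressure coefficient $v+1$.

For any $p_*\in[0,1/4]$, possibly chosen after play, define

$$G=\sum_t\Big(r_t(x_t)-\frac12-p_*g_t(x_t)\Big),\qquad \Gamma(y)=\sum_t\Big(r_t(y_t)-\frac12\Big).$$

Since $\Gamma(y)-G=\mathrm{Reg}_T(y)+p_*\sum_tg_t(x_t)$,

$$[\mathrm{Reg}_T(y)]_++\tfrac12\mathrm{Viol}_T\ \ge\ [\Gamma(y)-G]_+ .\tag{7}$$

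A trade contributes $(p-p_*)v\ge-1/4$ to $G$, while fallback contributes $p_*-1/2\le-1/4$. Hence replacing a fallback by any trade in the sum cannot decrease $G$.

For $2\le W\le T$, write $N=\lfloor T/W\rfloor$ and $m=\lfloor W/2\rfloor$. Then $N\ge T/(2W)$ and $m\ge W/3$, so $Nm\ge T/6$.

## B Endogenous Lower Bound

We prove Theorem 2. Set $h=\lfloor32B\rfloor+1$ and $\delta=1/(8h)$.

**Position graph.** Build an auxiliary layered graph rooted at $(0,0)$. For $1\le t\le T$ and $|j|<h$, vertex $(t-1,j)$ has an arc to $(t,j+v)$ for each $v\in\{-1,0,1\}$. This arc represents trade $v$ at price

$$p_t(j)=\frac18+\delta\Big(j+\frac{(-1)^t}{4}\Big)\in[0,1/4].$$

If $|j|=h$, only the arc with $v=0$ is present, and its price is immaterial. Keep only the vertices reachable from the root. Two arcs in different layers *conflict* if no path from the root to layer $T$ contains both.

**Inventory network.** Form a chain with one link for each conflicting pair. Each link consists of two parallel edges: a gate with inventory $1$ and consumption $1$, and a bypass with consumption $0$. Chain edges have zero reward and pressure coefficients. There is no replenishment.

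Round $t$ has its own source, and its destination is the end of the chain. The catalog contains one route for each arc entering layer $t$. This route reaches the start of the chain by a private edge with zero consumption that carries the arc's trade coefficients. It then uses the gate of every conflicting pair containing the arc, and the bypass at every other link.

Thus a route is feasible exactly when it conflicts with no previously executed route.

**Every play lies on a path.** The executed arcs are pairwise nonconflicting. Join each consecutive pair by a segment of a path containing both, and extend the result to the root and to layer $T$. This gives one path containing all executed arcs. Choose it by a fixed rule, and denote its positions by $Z_t$, its steps by $v_t=Z_t-Z_{t-1}$, and its prices by $p_t$.

Every arc leaving $(t-1,Z_{t-1})$ was feasible in round $t$, because it extends a prefix containing all earlier executed arcs.

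**The learner cannot gain.** Take $p_*=1/8+\delta Z_T\in[0,1/4]$. In $G$, replace each fallback by the path's trade in that round. Using $\sum_tZ_{t-1}v_t=\frac12(Z_T^2-\sum_tv_t^2)$ and $|v_t|=v_t^2$, we obtain

$$G\le\sum_t(p_t-p_*)v_t\le\delta\Big(\frac12Z_T^2-\frac12\sum_tv_t^2+\frac14\sum_tv_t^2-Z_T^2\Big)\le-\frac\delta2Z_T^2 .\tag{8}$$

**If the path reaches the boundary.** The comparator taking the zero trade at every $(t-1,Z_{t-1})$ is pointwise safe and has $\Gamma=0$. By (7)–(8), the realized cost at $W=1$ is at least $\delta h^2/2=h/16$ whenever $|Z_T|=h$. Costs are nonnegative, so

$$\Pr(|Z_T|=h)\le16B/h\le1/2.$$

**If it does not.** The boundary is absorbing, so $|Z_T|<h$ implies $|Z_t|<h$ throughout. All three trades at price $p_t$ are then available in every round, and

$$|p_{t+1}-p_t|=\delta\,|v_t\pm\tfrac12|\ge\delta/2.$$

Choose $m$ disjoint pairs of consecutive rounds in each full window. In each pair, the comparator takes $v=1$ at the higher price and $v=-1$ at the lower price. It takes the zero trade elsewhere. This comparator is window-safe and has $\Gamma\ge Nm\delta/2\ge T/(96h)$.

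Since $G\le0$, inequality (7) gives realized cost at least $T/(96h)$ with probability at least $1/2$. The expected cost is therefore at least $T/(192h)\ge T/(192(1+32B))$. □

## C Exogenous Lower Bound

We prove Theorem 3. Let $S_0=0,S_1,\dots,S_N$ be a simple symmetric random walk absorbed at $\pm h$, sampled before play. Put $\pi_i=1/8+S_i/(8h)$.

Each round offers the three trades on parallel edges with zero consumption. In full window $i$, the price $p_t$ is $\pi_{i-1}$ for the first $m$ rounds and $\pi_i$ afterward. Any trailing rounds have price $\pi_N$. Every realization is an exogenous instance.

**Downside controls upside.** Take $p_*=\pi_N$ and define

$$\widetilde G=\sum_t(p_t-p_*)g_t(x_t).$$

Replacing fallback by the trade $v=-1$ shows that $\widetilde G\ge G$. The prices form a martingale, and $x_t$ depends only on the prices through round $t$ and independent learner randomness. Hence $\mathbb E\widetilde G=0$. Applying (7) to the zero-trade comparator gives

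$$\mathbb E[\widetilde G]_+=\mathbb E[-\widetilde G]_+\le\mathbb E[-G]_+\le\mathrm{Cost}_1^{\rm ex}.\tag{9}$$

**Survival probability.** Let $\mathcal E=\{|S_N|<h\}$ and $f(s)=\cos(\pi s/(2h))$. The function $f$ vanishes at $\pm h$, and

$$\mathbb E[f(S_i)\mid S_{i-1}]=\cos(\pi/(2h))\,f(S_{i-1}).$$

Since $f\le1$ and $\cos x\ge\exp(-x^2)$ on $[0,\pi/4]$,

$$\Pr(\mathcal E)\ge\mathbb Ef(S_N)=\cos^N\!\Big(\frac{\pi}{2h}\Big)\ge\exp\Big(-\frac{5T}{2Wh^2}\Big).\tag{10}$$

**Conditioning.** On $\mathcal E$, the two prices in each full window differ by $1/(8h)$. The comparator takes $m$ positive trades at the higher price, $m$ negative trades at the lower price, and zero trades elsewhere. It is window-safe and has $\Gamma\ge Nm/(8h)\ge T/(48h)$.

The event $\mathcal E$ depends only on the instance. Conditioning on it therefore gives another distribution over exogenous instances, independent of the learner's randomness. By (7),

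$$\mathrm{Cost}^{\rm ex}_W\ge\frac T{48h}-\mathbb E[\widetilde G\mid\mathcal E]\ge\frac T{48h}-\frac{\mathbb E[\widetilde G]_+}{\Pr(\mathcal E)} .$$

Substituting (9) and (10) finishes the proof. □

## D Lower Bound for a Constant Stepsize

We prove Proposition 1. Use one always-feasible route with reward $\theta_t\in[0,1]$ and pressure $1$, and a fallback with reward $0$ and pressure $-1$. CVQ takes the route only if $\lambda_t\le\theta_t/2$, and takes fallback only if $\lambda_t\ge\theta_t/2$.

**Small stepsize.** Suppose $\eta\le T^{-2/3}\le1/2$, and set $\theta_t=1$ throughout. The projection is never active, so $\lambda_{T+1}=\eta\sum_tg_t(x_t)$. Either fallback is never used, or the queue stays at least $1/2-\eta$ after its first use. Thus

$$\mathrm{Viol}_T\ge\min\{T,\ 1/(2\eta)-1\}=\Omega(T^{2/3}).$$

This gives ratio $\Omega(T^{1/6})$ at $W=2$.

**Large stepsize.** Suppose $\eta>T^{-2/3}$. Let $m=\lceil3T^{2/3}+6\rceil$ and $W=2m$. Set $\theta_t=1/2$ in the first half of each full window, $\theta_t=1$ in the second half, and $\theta_t=0$ in trailing rounds. A window-safe comparator earns $m$ per full window.

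The queue never exceeds $1/2+\eta$, so the learner's pressure on any interval is at most $1/(2\eta)+1$. It therefore takes the route at most $m/2+1/(4\eta)+1/2$ times in each half-window. Its reward per window is at most

$$\frac34m+\frac3{8\eta}+\frac34\le\frac78m .$$

Its regret is at least $\lfloor T/W\rfloor m/8\ge T/32$. Since $W=O(T^{2/3})$, the ratio is again $\Omega(T^{1/6})$. □

## E Proof of the Mixed-Action Certificate

**Lemma 1** (Buffers). *Buffers are preserved by restriction to subintervals. A pointwise-safe sequence has buffer $0$. A sequence safe on a partition into intervals of length at most $W$ has buffer $W$. For adjacent intervals $I,I'$,*

$$\mathrm{OPT}(I,\rho)+\mathrm{OPT}(I',\rho)\le\mathrm{OPT}(I\cup I',2\rho).$$

*Proof.* The first two claims follow from the definition. For the third, let $P_t$ be the pressure accumulated in the current window, reset to zero at each window's end.

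For the last claim, let $P,P'$ be witnesses for the two optimal sequences, and let $s$ be their common boundary. Put $v=(P'_s-P_s)/2$, so $\|v\|\le\rho$. The translated witnesses $P+v$ and $P'-v$ agree at $s$ and have norm at most $2\rho$. □

Fix $1\le\tau\le T$ and $u\in\Lambda$; the case $\tau=0$ is trivial. Truncate all blocks at $\tau$ and, for the analysis, apply (3)–(4) to the truncated blocks as well. This changes no action through round $\tau$. Write $[\tau]=(0,\tau]$ and

$$\vartheta_k=\frac{d_k}{2\gamma n_k}=3\epsilon_k\le\frac12$$

for each active level.

**Lemma 2** (Invariants). *On every block $I$ of an active level $k$,*

$$\Delta\ge0,\qquad -\vartheta_k\le a\le1,\qquad 0<\beta'\le1,\qquad H_k(I)\le O_k(I),$$

*and*

$$H_k(I)-H_{k-1}(I)\ge\max\Big\{-\frac32d_k,\ 3\gamma n_k(\beta'-\beta)\Big\}.\tag{11}$$

*Proof.* Induct on levels and, within a level, on blocks. At level $k_0$, we have $\Delta\ge0$ because $x^\star$ has buffer $0$. At a higher level, $I$ consists of at most two level-$(k-1)$ blocks. The induction hypothesis, Lemma 1 and $\rho_k\ge2\rho_{k-1}$ give $H_{k-1}(I)\le O_k(I)$, so again $\Delta\ge0$.

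It follows that $a\ge-\vartheta_k$, that $0<\beta'\le1$, and that $H_k(I)\le H_{k-1}(I)+\Delta=O_k(I)$. Moreover,

$$\gamma n_k|\beta'-\beta|\le\gamma n_k\beta|a|\le\beta(\Delta/4+d_k/2).$$

Substitution in (4) yields

$$H_k(I)-H_{k-1}(I)\ge\beta\Big(\frac34\Delta-\frac32d_k\Big)=3\gamma n_k\beta a .$$

Together with $\beta a\ge\beta'-\beta$, this proves (11).

Finally, $I$ contains at most $n_k/n_j$ level-$j$ blocks. The base certified reward is nonnegative, and $\epsilon_{j+1}\ge2\epsilon_j$. Applying (11) at the lower levels gives

$$H_{k-1}(I)\ge-\sum_{j=k_0}^{k-1}\frac{n_k}{n_j}\cdot\frac32d_j=-9\gamma n_k\sum_{j=k_0}^{k-1}\epsilon_j\ge-9\gamma n_k\epsilon_k\ge-\frac32\gamma n_k .$$

Since $O_k(I)\le n_k\le\gamma n_k$, we have $\Delta\le\frac52\gamma n_k$, and hence $a\le1$. □

**Lemma 3** (Each level protects the lower levels and tracks its benchmark). *For every active $k$,*

$$H_k([\tau])\ge H_{k-1}([\tau])-3\gamma B\,2^{-k},\tag{12}$$

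$$H_k([\tau])\ge\sum_IO_k(I)-90\gamma kn_k,\tag{13}$$

*where the sum is over level-$k$ blocks.*

*Proof.* Telescoping the second bound in (11) from the initial weight $4^{-k}$ gives (12).

For (13), let $J$ be the number of blocks. Activity implies $n_k\le T/6$, so $J\le\frac76T/n_k$ and $Jd_k\le7\gamma kn_k$. Since $\Delta=4\gamma n_ka+2d_k$, each block satisfies

$$\begin{aligned}O_k(I)-H_k(I)&=(1-\beta)\Delta+\beta d_k+\gamma n_k|\beta'-\beta|\\&\le4\gamma n_k(1-\beta)[a]_++2d_k+\gamma n_k|\beta'-\beta|.\end{aligned}\tag{14}$$

If $0\le a\le1$, then

$$\ln(\beta'/\beta)=\min\{\ln(1/\beta),\ln(1+a)\}\ge\min\{1-\beta,a/2\}\ge(1-\beta)a/2 .$$

If $a<0$, then $\ln(\beta'/\beta)=\ln(1+a)\ge-2\vartheta_k$. These logarithms sum to at most $k\ln4$. Therefore

$$\sum_I(1-\beta)[a]_+\le2k\ln4+4\vartheta_kJ .$$

Each decrease in weight is at most $\vartheta_k$, so $\sum_I|\beta'-\beta|\le1+2\vartheta_kJ$. Summing (14) and using $2\gamma n_k\vartheta_k=d_k$ gives

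$$\sum_I\big(O_k(I)-H_k(I)\big)\le\gamma n_k(8k\ln4+1)+11Jd_k\le90\gamma kn_k .\qquad\square$$

It remains to show that the mixtures earn their certified reward. Write

$$L_t(x)=r_t(x)-\langle u,g_t(x)\rangle,\qquad \phi_t^k=L_t(z_t^k)-2\gamma\kappa\alpha_t^k.$$

We use the standard projection inequality. If $\lambda'=\Pi_\Lambda(\lambda+\eta v)$, then nonexpansiveness gives

$$\langle\lambda-u,v\rangle\ge\frac{\|\lambda'-u\|^2-\|\lambda-u\|^2}{2\eta}-\frac\eta2\|v\|^2.\tag{15}$$

**Lemma 4** (Validity of the certified reward). *For $k=k_0-1$ and for every active $k$,*

$$\sum_{t\le\tau}\phi_t^k\ge H_k([\tau])-\gamma B/2.$$

*Proof.* We first analyze one queue on a block $I=(s,s']$ of an active level $k$. Define

$$D_t^k=\frac{n_k}{2\gamma}\|\lambda_{t+1}^k-u\|^2.$$

Two vectors in $\Lambda$ have nonnegative inner product, so their squared distance is at most $2\gamma^2$. Thus $0\le D_t^k\le\gamma n_k$. Also $D_0^k\le\gamma n_k/2$.

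Let $y$ attain $O_k(I)$, with witness $P$. The queue is nonnegative and moves by at most $\gamma/n_k$ per round. Summation by parts gives

$$\sum_{t\in I}\langle\lambda_t^k,g_t(y_t)\rangle\le\langle\lambda_{s'}^k,P_{s'}\rangle-\langle\lambda_{s+1}^k,P_s\rangle+\sum_{t=s+1}^{s'-1}\langle\lambda_t^k-\lambda_{t+1}^k,P_t\rangle\le3\gamma\rho_k .$$

The maximization in (1) and inequality (15) now imply

$$\sum_{t\in I}L_t(x_t^k)\ge O_k(I)-3\gamma\rho_k-\gamma/2+D_{s'}^k-D_s^k.$$

Because $\rho_k\ge1$ and $\kappa|I|\le\rho_k$, it follows that

$$\sum_{t\in I}\big(L_t(x_t^k)-2\gamma\kappa\big)\ge O_k(I)-d_k+D_{s'}^k-D_s^k .\tag{16}$$

Next we combine the levels. Set $\Psi_s^{k_0-1}=0$. At each level-$k$ boundary $s$, define

$$\Psi_s^k=(1-\beta)\Psi_s^{k-1}+\beta D_s^k,$$

where $\beta$ is the weight after the update at $s$, or the initial weight when $s=0$. By induction, $0\le\Psi_s^k\le\gamma n_k$. We claim that each block $I=(s,s']$ satisfies

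$$\sum_{t\in I}\phi_t^k\ge H_k(I)+\Psi_{s'}^k-\Psi_s^k .\tag{17}$$

At the base level this holds on every interval, since $g_t(x_t^\star)\preceq0$. For the induction step, (2) gives

$$\phi_t^k=(1-\beta)\phi_t^{k-1}+\beta\big(L_t(x_t^k)-2\gamma\kappa\big).$$

Sum (17) at level $k-1$ over $I$ and apply (16). The result is

$$\sum_{t\in I}\phi_t^k\ge H_{k-1}(I)+\beta(\Delta-d_k)+\Psi_{s'}^k-\Psi_s^k-(\beta'-\beta)\big(D_{s'}^k-\Psi_{s'}^{k-1}\big).$$

Since $|D_{s'}^k-\Psi_{s'}^{k-1}|\le\gamma n_k$, definition (4) proves (17).

Finally, telescope (17), using $\Psi_\tau^k\ge0$ and $\Psi_0^k\le\sum_{j\ge1}4^{-j}\gamma n_j/2=\gamma B/2$. □

**Proof of Theorem 4.** Apply Lemma 4 at the top level and descend using (12). For $k=k_0-1$ or any active $k$,

$$\sum_{t\le\tau}\big(L_t(z_t)-2\gamma\kappa\alpha_t\big)\ge H_k([\tau])-\frac72\gamma B .\tag{18}$$

The base level proves the claim for $x^\star$.

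Now let $y$ have buffer $W\ge1$. Choose the least $k\ge1$ with $\rho_k\ge W$ and $\epsilon_k\ge\kappa$. Then $k\ge k_0$.

If $k$ is active, restriction gives $\sum_{t\le\tau}r_t(y_t)\le\sum_IO_k(I)$. Equations (13) and (18) prove (5) with $R=90kn_k$. If $k$ is inactive, then $T<6kn_k$. The same bound follows from the claim for $x^\star$, because the two comparators' rewards differ by at most $T$.

It remains to bound $kn_k$. If $k=1$, it equals $2B$. Otherwise let $j=k-1$. Then $kn_k\le4jn_j$, and one of the two conditions fails at $j$.

- If $\epsilon_j<\kappa$, then $jn_j<\kappa T$.
- If $\rho_j<W$, then $j4^j<WT/B^2$. Hence $j\le\ln(\mathrm e+WT/B^2)$, and $jn_j=\sqrt{j\rho_jT}\le\Phi_B(W)$.

Thus $90kn_k\le180B+360(\kappa T+\Phi_B(W))$. □

## F Deterministic Rounding and Final Repayment

We prove Theorem 5. Let $\tau+1$ be the round in which step 1 of Algorithm 1 first applies. It applies by round $T$, so $0\le\tau<T$.

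**Rounding.** For $t\le\tau$, consider a random action $x\sim z_t$. Then $\mathbb Ew_t(x)=0$ and

$$\mathbb E\|w_t(x)\|^2\le\mathbb E\|g_t(x)-g_t(x_t^\star)\|^2\le4\alpha_t .$$

The maximum in (6) is at least its average under $z_t$, and therefore at least $r_t(z_t)-2\gamma\alpha_t/B$. Apply (15) to $\mu_t$ with $\eta=\gamma/B$ and $v=w_t(x_t)$. Its quadratic term is the one already included in (6). Summing, and using $\|u\|^2/(2\eta)\le\gamma B/2$, gives

$$\sum_{t\le\tau}L_t(x_t)\ge\sum_{t\le\tau}\Big(L_t(z_t)-\frac{2\gamma\alpha_t}{B}\Big)-\frac{\gamma B}{2}.$$

Combine this with Theorem 4 at $\kappa=1/B$ and maximize over $u\in\Lambda$:

$$\mathrm{Reg}_\tau(y)+\gamma\,\mathrm{Viol}_\tau\le\gamma(4B+R).\tag{19}$$

Every inequality so far holds for arbitrary realized menus, including menus that depend on earlier rounded actions.

**Repayment.** If $\tau\ge1$, the stopping test failed in round $\tau$, so

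$$\mathrm{Viol}_\tau\le\mathrm{Viol}_{\tau-1}+1\le\sigma(T-\tau).$$

The bound $\mathrm{Viol}_\tau\le\sigma(T-\tau)$ also holds when $\tau=0$. The remaining fallbacks reduce each pressure coordinate by at least $\sigma(T-\tau)$. Hence $\mathrm{Viol}_T=0$.

The test succeeds in round $\tau+1$, so $T-\tau\le\gamma\,\mathrm{Viol}_\tau+2\gamma$. Each remaining round adds at most one unit of regret. By (19),

$$\mathrm{Reg}_T(y)\le\gamma(4B+R)+2\gamma\le\gamma(6B+R).$$

The two values of $R$ in Theorem 4 give the stated bounds. □

## G Rounding on Exogenous Instances

We use the following theorem of Kulkarni, Reis & Rothvoss (2024).

> For every $T$ and $d$, there is a randomized online algorithm that assigns signs $\chi_t\in\{-1,1\}$ to any obliviously fixed vectors $v_1,\dots,v_T\in\mathbb R^d$ of norm at most $1$, so that each signed prefix sum $X$ is $10$-subgaussian. That is, $\mathbb E\exp(\langle X,w\rangle^2/100)\le2$ for every unit vector $w$.

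In particular, $\mathbb E\|X\|\le10\sqrt d$. Halpern et al. (2025) extend this theorem to selections from sets. We include the fixed-dimensional case needed here, using the bitwise rounding of Lovász et al. (1986).

**Lemma 5** (Oblivious rounding). *Let $d\le5$. Suppose finite sets $V_t\subset\mathbb R^d$ of vectors of norm at most $2$, and points $\bar v_t\in\operatorname{conv}V_t$, are fixed in advance and revealed online. There is a randomized online selection $v_t\in V_t$ with $\mathbb E\|\sum_{t\le T}(v_t-\bar v_t)\|\le C_0$, for a universal $C_0$.*

*Proof.* By Carathéodory's theorem, represent $\bar v_t$ using at most six points. Choose $\ell$ with $2^\ell\ge T$. Round all but one weight down to multiples of $2^{-\ell}$, and give the remainder to the last. The total error over the horizon is at most $24$.

In each round, perform stages $j=\ell,\dots,1$. At stage $j$, the weights are multiples of $2^{-j}$ and sum to one, so an even number of them are odd multiples. Split these into two equal groups. Let $w_{t,j}$ be the sum of the first group's points minus the sum of the second group's points. Then $\|w_{t,j}\|\le12$.

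Feed $w_{t,j}/12$ to the $j$th of $\ell$ independent signing algorithms, obtaining $\chi_{t,j}$. Add $\chi_{t,j}2^{-j}$ to each weight in the first group and subtract it from each weight in the second. The weights remain a probability vector and become multiples of $2^{-j+1}$. After stage $1$, they select a single point.

Conditional on the randomness of the stages above $j$, the entire input to stage $j$ is fixed. That stage therefore contributes expected error at most $2^{-j}\cdot120\sqrt d$. Summing over $j$ proves the lemma. □

## H Completion of the Frontier

**Lower bounds in Theorem 1.** Put $Q=\sqrt{WT}\le T$. For $L\ge1$, apply Theorem 3 with $h=\max\{2,\lceil\sqrt{T/(WL)}\rceil\}$. Since $h\le2\max\{1,\sqrt{T/(WL)}\}$,

$$\mathrm{Cost}^{\rm ex}_W\ge\frac1{96}\min\{T,Q\sqrt L\}-\mathrm{Cost}_1^{\rm ex}\,\mathrm e^{5L/2}.\tag{20}$$

Suppose $\mathrm{Cost}_1^{\rm ex}\le B$. There are two cases.

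- If $Q/B<192\,\mathrm e^{5/2}$, then $\Phi_B(W)\le4Q$. Take $L=1$ and use $\mathrm{Cost}_1^{\rm ex}\le\mathrm{Cost}_W^{\rm ex}$. This gives $\mathrm{Cost}_W^{\rm ex}\ge Q/(96(1+\mathrm e^{5/2}))$.
- Otherwise, take $L=\frac25\ln(Q/(192B))\ge1$. The subtracted term in (20) is at most $Q/192$, so $\mathrm{Cost}_W^{\rm ex}\ge\frac1{192}\min\{T,Q\sqrt L\}$. Also $\ln(\mathrm e+Q^2/B^2)\le5L+11\le16L$.

In both cases, $\mathrm{Cost}_W^{\rm ex}\ge cF_B^{\rm ex}(W)$. This is the lower bound in (c).

If $\mathrm{Cost}_1\le B$, the same lower bound applies to $\mathrm{Cost}_W$, because exogenous instances form a subclass. Theorem 2 also gives $\mathrm{Cost}_W=\Omega(T/B)$ for $B\ge1$. Taking the larger bound proves (a).

**Upper bounds in Theorem 1.** For (b), run Algorithm 1 with parameter $\lceil B\rceil$. Apply Theorem 5 and Lemma 1, and note that regret never exceeds $T$.

For (c), form the mixtures with parameters $\lceil B\rceil$ and $\kappa=0$. Apply the final-repayment rule to their own cumulative pressure. Theorem 4 and the repayment argument in Appendix F give a mixed sequence with zero terminal violation. Its regret is $O(B)$ at $W=1$ and $O(B+F_B^{\rm ex}(W))$ at every other window.

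On an exogenous instance, this sequence is a deterministic function of the instance and is computable online. Apply Lemma 5 to the vectors $(r_t(x),g_t(x))$, whose dimension is $K+1\le5$. The comparators are unaffected by rounding. Regret and violation each increase by at most the norm of the rounding error, whose expectation is $O(1)$. □

**Proof of Corollary 1.** For (a), let $B=\mathrm{Cost}_1(A)$. If $B\ge1$, then $\mathrm{Cost}_W(A)\ge\max\{B,cF_B(W)\}$ for $W\ge2$, so $A_B$ has the required profile. If $B<1$, Theorem 2 gives $\mathrm{Cost}_W(A)=\Omega(T)$ for all $W\ge2$. The greedy safe rule has cost zero at $W=1$ and at most $T$ elsewhere.

Part (b) follows from Theorem 1 with $B=\Theta(\sqrt T)$, using $\mathrm{Cost}_1\le\mathrm{Cost}_2$ for the lower bound. It also gives the upper bound in (c).

For the lower bound in (c), a ratio of at least $T^{1/8}$ already suffices. Otherwise,

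$$\mathrm{Cost}_1\le\mathrm{Cost}_2\le B:=\sqrt2\,T^{5/8}.$$

At $W=\lceil\sqrt T\rceil$, Theorem 1(a) gives

$$\frac{\mathrm{Cost}_W}{\sqrt{WT}}\ge c\min\Big\{\sqrt{T/W},\ \sqrt{\ln(\mathrm e+T^{1/4}/2)}\Big\}=\Omega(\sqrt{\log T}).\qquad\square$$
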